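\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assAone}{Assumption (A-1)}
\newtheorem*{assAtwo}{Assumption (A-2)}
\newtheorem*{assBone}{Assumption (B-1)}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathscr{A}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Wt}{\mathcal{W}_2}

\begin{document}

\title[Short proofs of the Wei--Yin theorems]{Short proofs of the Wei--Yin theorems on free stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wei and Yin proved that a self-adjoint free stochastic differential equation with causal coefficients has a unique global solution in the noncommutative $L^2$-space, provided that the coefficients are Lipschitz on $L^2$-balls and satisfy a Lyapunov condition. We give a short proof from Banach's fixed point theorem and one Hilbert space identity. It needs neither a time discretization nor the operator-valued It\^o formula. The same two tools prove their theorem on the existence, uniqueness and attractivity of a stationary distribution, which assumes weak uniqueness, solutions bounded in operator norm, and dissipativity.
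\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free stochastic differential equations}
Let $(\A,\tau)$ be a \emph{noncommutative probability space}, that is, a von Neumann algebra with a faithful normal tracial state, and let $W=\{W_t\}_{t\ge0}$ be a free Brownian motion in $\A$. The calculus of Biane and Speicher \cite{BS98} gives a meaning to the \emph{free stochastic differential equation} (SDE)
\begin{equation}\label{eq:sde}
U_t=U_0+\int_0^t\alpha(U_s)\dd s+\sum_{i=1}^l\int_0^t\beta^i(U_s)\dd W_s\,\gamma^i(U_s).
\end{equation}
Here the coefficients $\alpha,\beta^i,\gamma^i$ map the self-adjoint part $\A_\sa$ into itself, and $U_0\in\A_\sa$ is free from $W$. Equations of this kind describe large-dimensional limits of matrix diffusions \cite{BS01,GS,WY2}.

Wei and Yin \cite{WY} proved two main theorems about \eqref{eq:sde}, one on global well-posedness and one on stationary distributions. This paper gives short proofs of both, using no result of \cite{WY}.

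\subsection{Global well-posedness of free SDEs}
Put $\A_{\le t}=W^*(U_0,W_r:r\le t)$. Throughout, we keep the two standing conventions of \cite[Remarks 1.1 and 1.2]{WY}.
\begin{itemize}
\item \emph{Causality}: each coefficient maps $(\A_{\le t})_\sa$ into itself, for every $t\ge0$.
\item \emph{Self-adjointness}: the sum of the stochastic integrals in \eqref{eq:sde} is self-adjoint when evaluated along a self-adjoint adapted process.
\end{itemize}
The first holds for coefficients given by functional calculus. The second holds when $\sum_i\beta^i(U)\otimes\gamma^i(U)=\sum_i\gamma^i(U)\otimes\beta^i(U)$ for all $U$.

Write $\|\cdot\|$ for the operator norm, $\|X\|_2=\tau(X^*X)^{1/2}$, and $\langle X,Y\rangle=\operatorname{Re}\tau(X^*Y)$. Let $H=L^2(\A,\tau)_\sa$ and $H_t=L^2(\A_{\le t},\tau)_\sa$. These are real Hilbert spaces.

\begin{assAone}
For each coefficient $f$ and each $M>0$ there is a constant $L_f(M)$ such that $\|f(U)-f(V)\|_2\le L_f(M)\|U-V\|_2$ for all $U,V\in\A_\sa$ with $\|U\|_2,\|V\|_2\le M$.
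\end{assAone}

Each coefficient then extends by continuity to $H$, with the same constants, and maps $H_t$ into $H_t$. On the ball of radius $M$ its norm is at most $K_f(M):=\|f(0)\|_2+ML_f(M)$.

\begin{assAtwo}
There are $L_1\in\mathbb R$ and $L_2>0$ such that, for all $U\in H$,
\[
2\langle U,\alpha(U)\rangle+\Bigl(\sum_{i=1}^l\|\beta^i(U)\|_2\|\gamma^i(U)\|_2\Bigr)^2\le L_1\|U\|_2^2+L_2 .
\]
\end{assAtwo}

A \emph{solution} is a process with $U_t\in H_t$ for which the integrals in \eqref{eq:sde} exist in the $L^2$ sense of Section~\ref{sec:pre} and \eqref{eq:sde} holds at every time.

\begin{theorem}[{\cite[Theorem 1.4]{WY}}]\label{thm:wp}
Under the standing conventions and Assumptions \textup{(A-1)} and \textup{(A-2)}, equation \eqref{eq:sde} has exactly one solution $\{U_t\}_{t\ge0}$ for each $U_0\in\A_\sa$ free from $W$. It is continuous in the $L^2$-norm, and
\begin{equation}\label{eq:bound}
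\|U_t\|_2^2\le\rho(t):=e^{L_1t}\|U_0\|_2^2+L_2\int_0^te^{L_1s}\dd s,\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{remark}
Thus the solution is uniformly bounded in $L^2$ on each interval $[0,T]$, which is the boundedness established in \cite[Proposition 3.7]{WY}. It is bounded on $[0,\infty)$ if $L_1<0$. The example $U_t=W_t$ shows that this can fail otherwise.
\end{remark}

In operator norm, global solutions were obtained by Biane and Speicher \cite{BS01} for additive noise and by Capitaine and Donati-Martin \cite{CD} for noise multiplied on one side at a time, under operator Lipschitz and growth conditions. Kargin \cite{Kar} constructed local solutions of \eqref{eq:sde} for locally operator Lipschitz coefficients. Lipschitz conditions in the $L^2$-norm were used by Barnett, Streater and Wilde \cite{BSW} for Clifford noise and by Gao \cite{Gao} for free L\'evy noise. Recently, Jekel, Kemp and Nikitopoulos \cite{JKN} developed a general theory of maximal solutions in $L^p$, with a blow-up criterion. In \cite{WY2} that theory is combined with moment estimates to obtain global solutions for functional-calculus coefficients under scalar growth conditions.

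The only proof of Theorem~\ref{thm:wp} that we know is the original one. It introduces Euler approximations and a stopping time for each mesh, proves a Cauchy property with the free It\^o formula, shows that the stopping times diverge, and identifies the limit. Uniqueness and continuity are then proved separately.

We use a single contraction instead. The diffusion coefficient, viewed as the tensor $\sum_i\beta^i\otimes\gamma^i$, is Lipschitz on $L^2$-balls. Projecting its argument onto a ball makes it globally Lipschitz, and the projection preserves adaptedness because it only multiplies by a scalar. Banach's theorem then gives existence, uniqueness and continuity together. An identity for $\|U_t\|_2^2$, which follows from the orthogonality of increments, shows that the projection never acts.

The tools are classical. Truncation followed by Picard iteration was used for free diffusions, in operator norm, in \cite[Section 3]{BS01} and \cite[Lemma 2.1]{GS}. The weighted norm is Bielecki's \cite{Bie}. It is remarked in \cite{WY} that Picard iteration gives a local solution, and the trace of the It\^o formula used there is a form of our identity. Our contribution is to show that these elementary tools suffice for the whole theorem.

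\subsection{Stationary distribution for free SDEs}
Let $\mu_X$ be the spectral distribution of $X\in\A_\sa$, and let $\Wt$ be the quadratic Wasserstein distance on $\mathbb R$. A measure $\mu$ is \emph{stationary} if some solution has $\mu_{U_t}=\mu$ for all $t\ge0$. \emph{Weak uniqueness} means that $\mu_{U_0}$ determines every $\mu_{U_t}$, whichever free Brownian motion drives the solution. For the second theorem, (A-1) and (A-2) are replaced by the following.

\begin{assBone}
The maps $\beta^i,\gamma^i$ satisfy the Lipschitz condition in \textup{(A-1)}. For each $M>0$ there is $L'_\alpha(M)\in\mathbb R$ such that
\[
\langle U-V,\alpha(U)-\alpha(V)\rangle\le L'_\alpha(M)\|U-V\|_2^2
\]
for all $U,V\in\A_\sa$ with $\|U\|,\|V\|\le M$.
\end{assBone}

Set
\begin{equation}\label{eq:constants}
\begin{split}
L_\sigma(M)&=\sum_{i=1}^l\bigl(L_{\beta^i}(M)K_{\gamma^i}(M)+L_{\gamma^i}(M)K_{\beta^i}(M)\bigr),\\
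c(M)&=-L'_\alpha(M)-\tfrac12L_\sigma(M)^2 .
\end{split}
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 1.12]{WY}}]\label{thm:stat}
Assume the standing conventions, \textup{(B-1)} and weak uniqueness. Assume also that, for every free Brownian motion $W$ and every $U_0\in\A_\sa$ free from it, there is a unique solution with $U_t\in\A_{\le t}$ and $\sup_{t\ge0}\|U_t\|<\infty$.
\begin{enumerate}
\item[(a)] Suppose that $c(M)>0$ and that some solution satisfies $\sup_t\|U_t\|\le M$. Then exactly one stationary distribution $\mu$ is supported in $[-M,M]$, and every solution with $\sup_t\|U_t\|\le M$ satisfies
\[
\Wt(\mu_{U_t},\mu)\le e^{-c(M)t}\,\Wt(\mu_{U_0},\mu).
\]
\item[(b)] Suppose that $c(M)>0$ for arbitrarily large $M$. Then there is exactly one stationary distribution $\mu$, and $\Wt(\mu_{U_t},\mu)\to0$ exponentially fast for every initial value.
\end{enumerate}
\end{theorem}

The dissipativity condition of \cite{WY} is $c>0$, with the radius $M$ left implicit. It is applied there to solutions with arbitrary initial values, so their theorem is part (b). Part (a) records what a single radius gives.

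As in Guionnet and Shlyakhtenko \cite[Theorem 2.2]{GS} and in \cite{WY}, we compare two solutions driven by the same noise. We then use the standard argument for a Wasserstein contraction semigroup. This replaces the free copies, the enlargement of $\A$ and the limiting arguments of \cite{WY} by a second application of Banach's theorem.

\subsection{Organization of the paper}
Section~\ref{sec:pre} recalls the $L^2$ stochastic integral and proves the identity for the norm. Theorems~\ref{thm:wp} and~\ref{thm:stat} are proved in Sections~\ref{sec:wp} and~\ref{sec:stat}. Section~\ref{sec:ex} tests Theorem~\ref{thm:wp} on two examples.

\section{Preliminaries}\label{sec:pre}

A \emph{free Brownian motion} starts at $0$ and has free increments, with $W_t-W_s$ a centered semicircular element of variance $t-s$. Call an increasing family $\{\F_t\}$ of von Neumann subalgebras \emph{admissible} if $W_t\in\F_t$ and $W_t-W_s$ is free from $\F_s$ for $s<t$. By associativity of freeness, $\F_t=W^*(u,W_r:r\le t)$ is admissible whenever $u$ is free from $W$. For the same reason, given an admissible family, $\{W_{s+t}-W_s\}_{t\ge0}$ is a free Brownian motion free from $\F_s$.

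We recall the $L^2$ integral of \cite{BS98} for an admissible family. Write $(x\otimes y)\#S=xSy$, and let $\|\cdot\|_2$ also denote the norm of the Hilbert tensor product $L^2(\A)\otimes L^2(\A)$. A process is \emph{adapted} if its value at time $t$ lies in $L^2(\F_t)$, or in $L^2(\F_t)\otimes L^2(\F_t)$ for tensors. For $S=W_t-W_s$ and $x,y\in\F_s$, freeness gives
\[
\tau(xS)=0,\qquad \tau(xSyS)=(t-s)\tau(x)\tau(y).
\]
Hence, for $b$ in the algebraic tensor product $\F_s\odot\F_s$, the element $b\#S$ is orthogonal to $L^2(\F_s)$ and has squared norm $(t-s)\|b\|_2^2$. Sum over the steps of an adapted step process $b$ with values in $\A\odot\A$. The resulting integral $N_t=\int_0^tb_r\#\mathrm dW_r$ satisfies
\begin{equation}\label{eq:ito}
N_t\in L^2(\F_t),\qquad N_t-N_s\perp L^2(\F_s),\qquad \|N_t-N_s\|_2^2=\int_s^t\|b_r\|_2^2\dd r
\end{equation}
for $s\le t$. By density, the integral and \eqref{eq:ito} extend to all adapted, locally square-integrable $b$. Integrals in $\mathrm ds$ are Bochner integrals in $L^2(\A)$. Both kinds of integral are $L^2$-continuous in $t$.

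\begin{lemma}\label{lem:energy}
Let $X_0\in L^2(\F_0)$, let $a$ be adapted and locally integrable, and let $b$ be adapted and locally square-integrable. Then $X_t=X_0+\int_0^ta_s\dd s+\int_0^tb_s\#\mathrm dW_s$ satisfies
\[
\|X_t\|_2^2=\|X_0\|_2^2+\int_0^t\bigl(2\langle X_s,a_s\rangle+\|b_s\|_2^2\bigr)\dd s .
\]
\end{lemma}

\begin{proof}
Write $X=A+N$ with $A_t=X_0+\int_0^ta_s\dd s$. The chain rule and \eqref{eq:ito} give
\[
\|A_t\|_2^2=\|X_0\|_2^2+2\int_0^t\langle A_s,a_s\rangle\dd s,\qquad \|N_t\|_2^2=\int_0^t\|b_s\|_2^2\dd s .
\]
Since $N_t\perp X_0$ and $N_t-N_s\perp a_s$, we also have $2\langle N_t,A_t\rangle=2\int_0^t\langle N_s,a_s\rangle\dd s$. Add the three equalities.
\end{proof}

Finally, put $\sigma(U)=\sum_i\beta^i(U)\otimes\gamma^i(U)$, so that the stochastic term of \eqref{eq:sde} is $\int_0^t\sigma(U_s)\#\mathrm dW_s$. Since $\|x\otimes y\|_2=\|x\|_2\|y\|_2$, Assumption (A-2) implies
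\begin{equation}\label{eq:lyap}
2\langle U,\alpha(U)\rangle+\|\sigma(U)\|_2^2\le L_1\|U\|_2^2+L_2 .
\end{equation}
Since $x\otimes y-x'\otimes y'=(x-x')\otimes y+x'\otimes(y-y')$, either of (A-1) and (B-1) implies, with $L_\sigma$ as in \eqref{eq:constants},
\begin{equation}\label{eq:lip}
\|\sigma(U)-\sigma(V)\|_2\le L_\sigma(M)\|U-V\|_2\qquad\text{if }\|U\|_2,\|V\|_2\le M .
\end{equation}

\section{Well-posedness of free SDEs}\label{sec:wp}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Fix $T>0$ and any $M>0$ with $M^2>\max_{[0,T]}\rho$. Let
\[
\pi X=\frac{M}{\max(M,\|X\|_2)}\,X,\qquad X\in H.
\]
This is the nearest-point projection onto a closed ball of a Hilbert space, so it is $1$-Lipschitz. It maps each $H_t$ into itself.

\emph{The contraction.} Put $C=2TL_\alpha(M)^2+2L_\sigma(M)^2$. Let $\mathcal X$ be the Banach space of continuous maps $X\colon[0,T]\to H$ with $X_t\in H_t$, normed by $\|X\|_*=\sup_te^{-Ct}\|X_t\|_2$. By the standing conventions,
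\[
\Phi(X)_t=U_0+\int_0^t\alpha(\pi X_s)\dd s+\int_0^t\sigma(\pi X_s)\#\mathrm dW_s
\]
defines a map $\Phi\colon\mathcal X\to\mathcal X$. The Cauchy--Schwarz inequality, (A-1), \eqref{eq:ito} and \eqref{eq:lip} give
\[
\|\Phi(X)_t-\Phi(Y)_t\|_2^2\le C\int_0^t\|X_s-Y_s\|_2^2\dd s\le\tfrac12e^{2Ct}\|X-Y\|_*^2 .
\]
So $\Phi$ is a strict contraction and has a unique fixed point $U$.

\emph{Existence.} Let $\theta\le T$ be the largest time such that $\|U_t\|_2\le M$ on $[0,\theta]$. On this interval $\pi U_t=U_t$, so $U$ solves \eqref{eq:sde} there. Lemma~\ref{lem:energy} and \eqref{eq:lyap} give
\[
\frac{\mathrm d}{\mathrm dt}\|U_t\|_2^2\le L_1\|U_t\|_2^2+L_2\qquad\text{on }[0,\theta].
\]
Multiplying by $e^{-L_1t}$ and integrating, we obtain $\|U_t\|_2^2\le\rho(t)<M^2$ on $[0,\theta]$. By continuity, $\theta=T$. Thus $U$ is a continuous solution on $[0,T]$ satisfying \eqref{eq:bound}.

\emph{Uniqueness.} Any solution on $[0,T]$ is continuous, because the integrals are, and so it is bounded. Given two solutions, choose $M$ large enough to bound both. They are then fixed points of the same $\Phi$, hence equal. In particular, the solutions for different $T$ agree and define the global solution.
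\end{proof}

\section{Stationary distribution of free SDEs}\label{sec:stat}

In this section the hypotheses of Theorem~\ref{thm:stat} are in force. Let $U$ and $V$ be solutions driven by the same $W$ and bounded by $M$ in operator norm. Suppose that they and their integrands are adapted to a common admissible family. Lemma~\ref{lem:energy}, (B-1) and \eqref{eq:lip} give
\[
\frac{\mathrm d}{\mathrm dt}\|U_t-V_t\|_2^2\le-2c(M)\|U_t-V_t\|_2^2\qquad\text{for almost every }t.
\]
Hence, whatever the sign of $c(M)$,
\begin{equation}\label{eq:stab}
\|U_t-V_t\|_2\le e^{-c(M)t}\|U_0-V_0\|_2 .
\end{equation}

We need three standard facts about $\Wt$. First, $\Wt(\mu_X,\mu_Y)\le\|X-Y\|_2$ for $X,Y\in\A_\sa$ \cite{BV}. Second, $\Wt(\nu,\nu')=\|q_\nu-q_{\nu'}\|_{L^2(0,1)}$, where $q_\nu$ is the quantile function of $\nu$. Third, the probability measures on $[-M,M]$ form a complete metric space under $\Wt$. For the last two, see \cite[Chapters 2 and 7]{Vil}.

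\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\emph{The semigroup.} Let $F$ be the distribution function of $\mu_{W_1}$. Then $x=F(W_1)$ is uniformly distributed on $[0,1]$ and is free from the free Brownian motion $B_t=W_{1+t}-W_1$. For a compactly supported probability measure $\nu$, let $U^\nu$ be the solution driven by $B$ with initial value $q_\nu(x)$, and put $P_t\nu=\mu_{U^\nu_t}$. By weak uniqueness, every solution with initial distribution $\nu$ has distribution $P_t\nu$ at time $t$.

The process $\{U^\nu_{s+t}\}_{t\ge0}$ satisfies \eqref{eq:sde} with noise $\{B_{s+t}-B_s\}_{t\ge0}$ and initial value $U^\nu_s$, which is free from that noise. By \eqref{eq:stab}, it coincides with the solution that the hypothesis provides for these data. Hence $P_{s+t}=P_tP_s$.

Let $E_M$ be the set of $\nu$ such that $P_t\nu$ is supported in $[-M,M]$ for all $t\ge0$. Since $\tau$ is faithful, this says that $\sup_t\|U_t^\nu\|\le M$. The sets $E_M$ are invariant under each $P_t$ and increase with $M$. By hypothesis, every compactly supported $\nu$ lies in one of them. Applying \eqref{eq:stab} with $\F_t=W^*(x,B_r:r\le t)$ gives
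\begin{equation}\label{eq:contr}
\Wt(P_t\nu,P_t\nu')\le e^{-c(M)t}\,\Wt(\nu,\nu'),\qquad\nu,\nu'\in E_M .
\end{equation}

Each $E_M$ is complete. Indeed, a Cauchy sequence $\nu_n$ in $E_M$ has a limit $\nu$ supported in $[-M,M]$, and $\nu\in E_{M'}$ for some $M'\ge M$. By \eqref{eq:contr} for $M'$, we have $P_t\nu_n\to P_t\nu$ for each $t$. So $P_t\nu$ is supported in $[-M,M]$, and $\nu\in E_M$.

\emph{The fixed point.} In case (a), $E_M$ is nonempty and $P_1$ is a strict contraction on it. Let $\mu$ be its unique fixed point. Each $P_t\mu$ is also fixed by $P_1$, so $P_t\mu=\mu$ and $\mu$ is stationary. Any stationary distribution supported in $[-M,M]$ is a fixed point of $P_1$ in $E_M$, and hence equals $\mu$. Taking $\nu'=\mu$ in \eqref{eq:contr} gives the rate of convergence.

In case (b), part (a) applies for arbitrarily large $M$, and its uniqueness statement shows that $\mu$ does not depend on $M$. Every initial distribution, and in particular every stationary one, lies in $E_M$ for one of these $M$. This proves (b).
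\end{proof}

\section{Examples}\label{sec:ex}

\subsubsection*{The free Ornstein--Uhlenbeck process}
For $\mathrm dU_t=aU_t\dd t+\mathrm dW_t$, equality holds in \eqref{eq:lyap} with $L_1=2a$ and $L_2=1$. By Lemma~\ref{lem:energy}, equality then holds in \eqref{eq:bound}. So that bound is attained for every sign of $L_1$.

\subsubsection*{A quadratic diffusion term}
For $\kappa\in\mathbb R$, consider
\[
\mathrm dU_t=-\kappa\|U_t\|_2^2\,U_t\dd t+U_t\dd W_t\,U_t .
\]
The standing conventions and (A-1) hold, and the left side of (A-2) equals $(1-2\kappa)\|U\|_2^4$. Theorem~\ref{thm:wp} therefore gives a unique global solution when $\kappa\ge\frac12$. By Lemma~\ref{lem:energy}, $m(t)=\|U_t\|_2^2$ satisfies $m'=(1-2\kappa)m^2$ along any solution. So no global solution exists when $\kappa<\frac12$ and $U_0\ne0$, and (A-2) is sharp in this family.

\end{document}
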